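\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\smallskip\noindent{\it Proof.} }{\hfill$\square$\medskip}

\title{\bf Sharp H\"older exponents for the successive densities\\
of warm-started Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
Chauveau and Vandekerkhove compare MCMC strategies through the entropy of
their successive densities. They justify their estimate by propagating a
Lipschitz condition along the Metropolis-Hastings algorithm, and leave the
Gibbs sampler open. We determine how much smoothness the Gibbs sampler
propagates. Suppose that the target $f$ and the initial density $p^0$ are
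compactly supported and H\"older of order $\beta$ on $\R^s$, $s\ge2$, and that
$p^0/f$ is bounded. Then the densities of the coordinatewise sampler, with
systematic or random scan, are H\"older of order
$\min(\beta,2)(1+1/\beta)^{1-s}$, uniformly in time. An example shows that this
order cannot be improved at any time from the first sweep on, even for a chain
that mixes almost perfectly in one sweep. Lipschitz data therefore guarantee
only the order $2^{1-s}$. Lipschitz densities are guaranteed exactly when
$\beta\ge(1+\sqrt5)/2$ for $s=2$, and $\beta\ge1/(2^{1/(s-1)}-1)$ for $s\ge3$.
We also treat block updates. For the gaussian random walk Metropolis-Hastings
algorithm at a fixed time, the corresponding order is $\min(\beta,1)$ in every
dimension.}

\section{Introduction}
\label{sec:int}

A Markov Chain Monte Carlo (MCMC) algorithm with target density $f$ on $\R^s$
transforms an initial density $p^0$ into a sequence of densities $p^n$.
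Chauveau and Vandekerkhove~\cite{CV06} proposed to rank such algorithms by the
Kullback divergence between $p^n$ and $f$, estimating the entropy of $p^n$ from
parallel chains by the kernel method of Gy\"orfi and Van Der Meulen~\cite{GV}.
Their consistency proof needs a tail bound and a Lipschitz condition on $p^n$,
and most of their technical work goes into the latter, for the
Metropolis-Hastings (MH) algorithm (see also~\cite{CV13}). For the Gibbs sampler
they report success only for the first iterations of a toy model with $s=2$,
and they doubt that general conditions can be formulated
\cite[Section~3]{CV06}. The purpose of this paper is to give such conditions,
and to show that the smoothness they require cannot be reduced.

Recall the Gibbs sampler (Geman and Geman~\cite{GG}, Gelfand and
Smith~\cite{GS}). Split $x=(x_1,\ldots,x_m)$ into $m\ge2$ blocks of dimensions
$d_1,\ldots,d_m$. Resampling block $i$ from its full conditional distribution
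changes a density $p$ into
\begin{equation}
\label{eq:T}
T_ip(x)=\frac{f(x)}{M_i(x)}\int p(x)\,dx_i,
\qquad M_i(x)=\int f(x)\,dx_i,
\end{equation}
where $0/0=0$. We consider the two usual strategies:
\begin{itemize}
\item the {\it systematic scan}, $p^n=(T_m\cdots T_1)^np^0$;
\item the {\it random scan}, $p^n=(m^{-1}\sum_iT_i)^np^0$. Here the numbering of
the blocks is immaterial, and we choose it so that $d_1=\min_id_i$.
\end{itemize}

For $\beta>0$, let $\Sigma^\beta$ be the space of functions on $\R^s$ with
bounded derivatives of orders $0,\ldots,k=\lceil\beta\rceil-1$, those of order
$k$ being H\"older with exponent $\beta-k$. Its usual norm is denoted by
$\|\cdot\|_\beta$, and $\Sigma^\infty=\bigcap_\beta\Sigma^\beta$. Thus
$\Sigma^1$ consists of the bounded Lipschitz functions, and functions in
$\Sigma^2$ have a Lipschitz gradient. We work under the following assumption,
whose second part (a warm start) is also made in
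\cite[Theorem~1(ii)]{CV06}.

\medskip
\noindent{\bf Assumption A($\beta$):}
{\it $f$ and $p^0$ belong to $\Sigma^\beta$, and $p^0\le Af$ for some
$A<\infty$.}
\medskip

The bound $p^n\le Af$ then holds for all $n$, so that only smoothness is in
question. Define
\begin{equation}
\label{eq:gamma}
b=\min(\beta,2),\qquad \lambda_i=1+\frac{d_i}{\beta},\qquad
\Lambda=\lambda_2\cdots\lambda_m,\qquad \gamma=\frac b\Lambda .
\end{equation}
We prove that, for $\beta<\infty$ and compactly supported $f$, the densities
$p^n$ of both scans are bounded in $\Sigma^\gamma$ (Theorem~\ref{th:upper}).
For targets with sufficiently light tails, every order below $\gamma$ is
obtained. We then construct, for each $\beta$ and each block structure, an
example in which no better modulus of smoothness holds
(Theorem~\ref{th:lower}). The failure occurs at every $n\ge1$ for the systematic
scan, and at every $n\ge m-1$ for the random scan. The target in this example is
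positive and infinitely differentiable inside a cube, and a single sweep from
any point of the cube comes as close to it as we wish in total variation.

For scalar blocks and Lipschitz data, $\gamma=2^{1-s}$: each additional
coordinate halves the exponent. To guarantee the Lipschitz condition used
in~\cite{CV06}, under A($\beta$) and compact support, it is necessary and
sufficient that $\beta\ge\beta_s$, where
\begin{equation}
\label{eq:betas}
\beta_2=\frac{1+\sqrt5}2,\qquad
\beta_s=\frac1{2^{1/(s-1)}-1}\quad(s\ge3).
\end{equation}
For instance $\beta_3=1+\sqrt2$ and $\beta_{10}\approx12.5$, and
$\beta_s\sim s/\log2$. Even data in $\Sigma^\infty$ do not guarantee a Lipschitz
gradient. The gaussian random walk MH algorithm (RWMH) behaves differently.
Under A(1) its densities are Lipschitz in every dimension, but under
A($\infty$) they may all fail to be differentiable for $n\ge1$
(Propositions~\ref{prop:mh} and~\ref{prop:mhex}). So the conclusion of
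\cite[Proposition~3]{CV06} cannot be strengthened to differentiability.

The form of $\gamma$ can be understood as follows. A peak of height $h$ in block
$i$ has mass at least of order $h^{\lambda_i}$, so a flat background of height
$h^{\lambda_i}$ can compete with it. By updating all the blocks but the first,
the chain can thus descend from height $h$ to height $h^\Lambda$. At that height
a nonnegative function of $\Sigma^\beta$ can double over a distance
$\delta=h^{\Lambda/b}$. A displacement $\delta$ of the first block can therefore
change $p^n$ by an amount of order $h=\delta^\gamma$.

Apart from \cite{CV06,CV13}, the closest work we know is that of Goyal {\it et
al.}~\cite{GDK}. In order to bound mixing times, they study the continuity in
total variation of the full conditionals when $\log f$ is Lipschitz or has a
Lipschitz gradient. A continuity of this type is assumed by Li {\it et
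al.}~\cite{LNB} in conditional density estimation. Ascolani {\it et
al.}~\cite{ALZ} bound the Kullback divergence of the Gibbs sampler for
log-concave targets. Here we assume smoothness of $f$ only, as is usual in
density estimation, and the difficulty is that the denominators in~(\ref{eq:T})
are not bounded below. We have not found the exponent $\gamma$ or the thresholds
(\ref{eq:betas}) in the literature. The classical tools that we use are credited
where they appear.

Section~\ref{sec:small} bounds the descent of the chain, for updates made in any
order. Section~\ref{sec:smooth} deduces the smoothness of the successive
densities, and Section~\ref{sec:ex} constructs the examples. Two technical
lemmas are proved in the Appendix.

\section{Small values of the target along a Gibbs path}
\label{sec:small}

In this section and the next, $\beta<\infty$ and A($\beta$) holds. The letter
$C$ denotes constants that depend neither on the points considered nor on the
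number of updates. We agree that $0^r=0$ for every real $r$.

As is customary (see, e.g., Diaconis {\it et al.}~\cite{DKS}), we view the
updates as conditional expectations:
$$
E_iv=\frac1{M_i}\int fv\,dx_i,\qquad T_i(fv)=fE_iv .
$$
Since $f$ is continuous, it vanishes wherever $M_i$ does, and $T_if=f$
everywhere. For a set $I$ of blocks, write $\Lambda_I=\prod_{i\in I}\lambda_i$,
and let $\int\cdot\,dx_I$ denote integration over these blocks, the others being
fixed. For $I=\emptyset$ there is no integration and $\Lambda_I=1$.

To treat bounded and unbounded supports together, we isolate the properties of
$f$ that we need. Let $0<\theta\le1/\Lambda$.

\medskip
\noindent{\bf Assumption B($\beta,\theta$):}
{\it
\begin{itemize}
\item[(B1)] $f\le WM_i^{1/\lambda_i}$ for every $i$, where
$W(x)=C(1+|x|)^{-s-1}$;
\item[(B2)] $M_i\in\Sigma^b$ for every $i$;
\item[(B3)] if $\Lambda_I\le\Lambda$, then $\int f^{1-\theta\Lambda_I}dx_I$ is
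bounded, and so is $\int M_i^{1-\theta\Lambda_I}dx_{I\setminus\{i\}}$ for every
$i\in I$.
\end{itemize}}

\begin{lemma}
\label{lem:compact}
If $f$ has compact support, then {\rm B($\beta,1/\Lambda$)} holds.
\end{lemma}

\begin{proof}
Take a bounded, compactly supported kernel on $\R^{d_i}$, with integral one and
vanishing moments of orders $1,\ldots,\lceil\beta\rceil-1$. Convolve $f$ with it
in the variable $x_i$, at bandwidth $r>0$. Taylor's formula gives
$f\le Cr^\beta+Cr^{-d_i}M_i$. Optimizing in $r$ yields the Gagliardo-Nirenberg
type inequality
\begin{equation}
\label{eq:GN}
f\le CM_i^{1/\lambda_i},
\end{equation}
which does not use the support condition. For compact support it implies (B1).
Property (B2) follows by integrating $f$ over a bounded set. In (B3) the
exponents are nonnegative, so the integrands are bounded and have bounded
support.
\end{proof}

The next lemma says that, from a point of height $h$, updates restricted to a
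set of blocks $J$ with $\Lambda_J\le\Lambda$ are unlikely to lead far below the
height $h^\Lambda$. Updating a block repeatedly causes no further loss.

\begin{lemma}
\label{lem:key}
Assume {\rm B($\beta,\theta$)} and $\Lambda_J\le\Lambda$. Let $g$ be $f$, or
$M_i$ for some $i\in J$. Then for all $k\ge0$ and $i_1,\ldots,i_k\in J$,
$$
f\,E_{i_k}\cdots E_{i_1}(g^{-\theta})\le C\quad\mbox{on }\R^s .
$$
\end{lemma}

\begin{proof}
For $v\ge0$ and $I\subseteq J$, set
$$
N_I(v)=\sup_x\Big(\int fv^{\Lambda_I}dx_I\Big)^{1/\Lambda_I},
$$
so that $N_\emptyset(v)=\sup fv$. For $P\ge1$, Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\int f\,(E_iv)^Pdx_i=M_i\,(E_iv)^P\le\int fv^Pdx_i .
\end{equation}
Hence $N_I(E_iv)\le N_I(v)$ if $i\in I$. If $i\in J\setminus I$, we apply
successively (B1), H\"older's inequality and~(\ref{eq:jensen}):
\begin{align*}
\int f\,(E_iv)^{\Lambda_I}dx_I
&\le\int W\big[M_i\,(E_iv)^{\Lambda_I\lambda_i}\big]^{1/\lambda_i}dx_I\\
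&\le c\Big(\int M_i\,(E_iv)^{\Lambda_I\lambda_i}dx_I\Big)^{1/\lambda_i}
\le c\Big(\int fv^{\Lambda_I\lambda_i}dx_{I\cup\{i\}}\Big)^{1/\lambda_i}.
\end{align*}
The constant $c\ge1$ can be taken independent of $I$, $i$ and $v$. Thus
$N_I(E_iv)\le cN_{I\cup\{i\}}(v)$. The two cases together show that
$$
N(v)=\max_{I\subseteq J}c^{|I|}N_I(v)
$$
satisfies $N(E_iv)\le N(v)$ for every $i\in J$.

Since $N_\emptyset\le N$, it remains to check that $N_I(g^{-\theta})<\infty$ for
each $I\subseteq J$. If $g=f$, or $g=M_i$ with $i\in I$, this is (B3). If $g=M_i$
with $i\notin I$, then $\theta\Lambda_I\lambda_i\le\theta\Lambda_J\le1$. As $M_i$
is bounded, we get
$fM_i^{-\theta\Lambda_I}\le WM_i^{1/\lambda_i-\theta\Lambda_I}\le CW$, whose
integrals in $x_I$ are bounded.
\end{proof}

\section{Smoothness of the successive densities}
\label{sec:smooth}

\subsection{The Gibbs sampler case}

Write $\Delta_z^2g(x)=g(x+z)+g(x-z)-2g(x)$, and let
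$\kappa=\min(1,1/b)\in[1/2,1]$. We need a form of Glaeser's
inequality~\cite{Gl} for nonnegative functions (see Ray and
Schmidt-Hieber~\cite{RS} for related estimates).

\begin{lemma}
\label{lem:glaeser}
Let $g\ge0$ with $\|g\|_b\le L$. If $G\ge|z|^b>0$ and $g(x)\le AG$, then
$$
|\Delta_z^2g(x)|\le C|z|^b,\qquad
|g(x\pm z)-g(x)|\le CG\big(|z|^b/G\big)^\kappa ,
$$
where $C$ depends only on $A$, $L$ and the dimension.
\end{lemma}

\begin{proof}
This is immediate for $b\le1$. For $b>1$ we have
$|g(x+y)-g(x)-\nabla g(x)\cdot y|\le C|y|^b$, which gives the first bound. Take
$y$ opposite to the gradient, with $|y|=G^{1/b}$. Since $g(x+y)\ge0$, we obtain
$|\nabla g(x)|\le CG^{1-1/b}$, and the second bound follows.
\end{proof}

We now follow the smoothness in one block while the other blocks are updated.

\begin{proposition}
\label{prop:diff}
Assume {\rm B($\beta,\theta$)}, and let $j\notin J$ with $\Lambda_J\le\Lambda$.
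Let $p$ be measurable with $0\le p\le Af$, and suppose that the functions
$x_j\mapsto p(x)$ have $\Sigma^b$ norm at most $L$. Let
$\tilde p=T_{i_k}\cdots T_{i_1}p$, where $k\ge0$ and $i_1,\ldots,i_k\in J$. Then,
for every $x$ and every displacement $z$ of block $j$,
$$
|\Delta_z^2\tilde p(x)|\le C(k+1)^3|z|^{b\theta}.
$$
If $b\theta\le1$, the same bound holds for $|\tilde p(x+z)-\tilde p(x)|$. The
constant depends on $p$ only through $A$ and $L$.
\end{proposition}

\begin{proof}
For $y=(y_1,\ldots,y_k)$ with $y_l\in\R^{d_{i_l}}$, define a path backwards from
$x^k=x$: the point $x^{l-1}$ is $x^l$ with block $i_l$ replaced by $y_l$. Then
\begin{equation}
\label{eq:path}
\tilde p(x)=\int p(x^0)R(x,y)\,dy,\qquad
R(x,y)=\prod_{l=1}^k\frac{f(x^l)}{M_{i_l}(x^l)} .
\end{equation}
Since $j\notin J$, translating $x$ by $z$ translates the whole path by $z$.

Put $\Pi(x,y)=f(x^0)R(x,y)$, and let $\mu(x,y)$ be the smallest of the $2k+1$
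numbers
$$
f(x^0),\ldots,f(x^k),\quad M_{i_1}(x^1),\ldots,M_{i_k}(x^k).
$$
Because $T_if=f$, we have
$\int\Pi(x,y)v(x^l)\,dy=f(x)\,E_{i_k}\cdots E_{i_{l+1}}v(x)$ for $v\ge0$.
Bounding $\mu^{-\theta}$ by a sum of $2k+1$ terms and applying
Lemma~\ref{lem:key} to each, we get
\begin{equation}
\label{eq:moment}
\int\Pi(x,y)\mu(x,y)^{-\theta}dy\le C(k+1)\quad\mbox{for all }x .
\end{equation}

Fix $x$ and $z\ne0$, and let $\eps=K(k+1)^2|z|^b$, where $K\ge1$ is a constant
chosen below. At each of the three points $x'\in\{x-z,x,x+z\}$, we split the
integral~(\ref{eq:path}) according to the same set $Y=\{y:\mu(x,y)\ge\eps\}$.

If $y\notin Y$, Lemma~\ref{lem:glaeser} with $G=\eps$ shows that
$\mu(x',y)\le C\eps$. By~(\ref{eq:moment}) at $x'$, the contribution of these
paths to $\tilde p(x')$ is at most
\begin{equation}
\label{eq:bad}
A(C\eps)^\theta\int\Pi(x',y)\mu(x',y)^{-\theta}dy\le C(k+1)\eps^\theta .
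\end{equation}

Now let $y\in Y$, and put $\xi=\eps/\mu(x,y)\le1$. For each of the $2k$ numerators
and denominators $g(x^l)$ of $R$, let $\rho_\pm=g(x^l\pm z)/g(x^l)$. Apply
Lemma~\ref{lem:glaeser} with $G=g(x^l)$. Since $\kappa\ge1/2$, for $K$ large
enough we have
$$
|\rho_\pm-1|\le\frac{\xi^\kappa}{2(k+1)},\qquad
|\rho_++\rho_--2|\le\frac{C\xi}{(k+1)^2}.
$$
Using $\xi^{2\kappa}\le\xi$, we deduce $|\log\rho_\pm|\le\xi^\kappa/(k+1)$ and
$|\log\rho_++\log\rho_-|\le C\xi/(k+1)^2$. Adding these logarithms with the
appropriate signs and exponentiating, we find that
$R_\pm=R(x\pm z,y)/R(x,y)$ satisfies
$$
|R_\pm-1|\le C\xi^\kappa,\qquad |R_++R_--2|\le C\xi .
$$
For $p_0=p(x^0)$ and $p_\pm=p(x^0\pm z)$, Lemma~\ref{lem:glaeser} with
$G=f(x^0)$ gives
$$
|p_\pm-p_0|\le Cf(x^0)\xi^\kappa,\qquad |p_++p_--2p_0|\le Cf(x^0)\xi .
$$
Finally,
\begin{align*}
p_+R_++p_-R_--2p_0={}&(p_++p_--2p_0)+p_0(R_++R_--2)\\
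&+\sum_\pm(p_\pm-p_0)(R_\pm-1).
\end{align*}
So the second difference of the integrand in~(\ref{eq:path}) is bounded in
absolute value by $C\Pi\xi\le C\Pi\xi^\theta$. Its first difference is bounded by
$C\Pi\xi^\kappa$, which is at most $C\Pi\xi^\theta$ when $b\theta\le1$.
By~(\ref{eq:moment}), $\int_Y\Pi\xi^\theta dy\le C(k+1)\eps^\theta$. Together
with~(\ref{eq:bad}) and $\theta\le1$, this proves both claims.
\end{proof}

\begin{theorem}
\label{th:upper}
Let $0<\beta<\infty$ and assume {\rm A($\beta$)}. Let $p^n$ be the densities of
the systematic or the random scan Gibbs sampler, and let $\gamma$ be given
by~(\ref{eq:gamma}).
\begin{itemize}
\item[(i)] If $f$ has compact support, then $\sup_n\|p^n\|_\gamma<\infty$.
\item[(ii)] For each $0<\gamma'<\gamma$ there is $\tau<\infty$, depending only on
$\gamma'$, $\beta$ and the block dimensions, such that the tail condition
\begin{equation}
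\label{eq:tail}
f(x)\le C(1+|x|)^{-\tau}
\end{equation}
implies $\sup_n\|p^n\|_{\gamma'}<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
We show that B($\beta,\theta$) implies $\sup_n\|p^n\|_{b\theta}<\infty$. Fix a
block $j$ and a finite sequence of updates. Let $p$ be the density just after the
last update of block $j$, or $p=p^0$ if there is none. In the first case $p=fv$,
where $0\le v\le A$ and $v$ does not depend on $x_j$. In both cases, therefore,
$p$ satisfies the hypotheses of Proposition~\ref{prop:diff} with
$L=\max(A\|f\|_b,\|p^0\|_b)$.

For the systematic scan, fewer than $m$ updates follow, and they belong to
$J=\{j+1,\ldots,m\}$. For the random scan they belong to
$J=\{1,\ldots,m\}\setminus\{j\}$, and their number equals $k$ with probability at
most $(1-1/m)^k$. In both cases $\Lambda_J\le\Lambda$. Since
$\sum_k(k+1)^3(1-1/m)^k<\infty$, we obtain
$|\Delta_z^2p^n|\le C|z|^{b\theta}$ for all $n$ and all displacements $z$ of a
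single block. Moreover $p^n\le A\sup f$.

If $b\theta\le1$, the same bound holds for first differences, and we conclude by
changing one block at a time. Otherwise $1<b\theta<2$, and we conclude by
Lemma~\ref{lem:axes} in the Appendix.

Part (i) now follows from Lemma~\ref{lem:compact}. For (ii), choose a noninteger
$\beta'<\beta$ for which the quantities in~(\ref{eq:gamma}) satisfy
$b'/\Lambda'>\gamma'$, and put $\theta=\gamma'/b'$. Then A($\beta'$) holds, and
Lemma~\ref{lem:tails} in the Appendix gives B($\beta',\theta$).
\end{proof}

Note that for the systematic scan and $n\ge1$, the smoothness of $p^0$ has not
been used.

\subsection{The random walk Metropolis-Hastings case}

For comparison, we show that the dimension plays no role for the RWMH algorithm.
For $\beta=1$ this is a variant of \cite[Proposition~3]{CV06}, in which
conditions (ii) and (iii) on the kernel are replaced by A(1).

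\begin{proposition}
\label{prop:mh}
Under {\rm A($\beta$)}, each density $p^n$ of the RWMH algorithm with a symmetric
increment distribution $Q$ belongs to $\Sigma^{\min(\beta,1)}$.
\end{proposition}

\begin{proof}
Let $\Phi(p,a,a')=p\min(1,a'/a)$, with $\Phi=0$ if $a=0$. On the convex cone
$\{0\le p\le Aa,\ a'\ge0\}$ this function is continuous and piecewise smooth,
with partial derivatives bounded by $\max(1,A)$. So it is Lipschitz there. We
have $0\le p^n\le Af$, and $p^{n+1}(y)-p^n(y)$ equals
$$
\int\Big[\Phi\big(p^n(y+z),f(y+z),f(y)\big)
-\Phi\big(p^n(y),f(y),f(y+z)\big)\Big]Q(dz).
$$
The result follows by induction on $n$.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{An extremal target for the Gibbs sampler}

Let $\Omega=(-1,1)^s$, and let $e$ be the first coordinate vector of $\R^s$.

\begin{theorem}
\label{th:lower}
Fix the block dimensions, $0<\beta\le\infty$ and $\eps>0$. If $\beta<\infty$, let
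$\omega$ be any positive function with $\omega(\delta)=o(\delta^\gamma)$ as
$\delta\to0$. If $\beta=\infty$, let $\omega(\delta)=\delta^2$. There exist
densities $f,p^0\in\Sigma^\beta$, positive and infinitely differentiable on
$\Omega$ and zero elsewhere, such that:
\begin{itemize}
\item[(i)] $|p^0/f-1|\le\eps$ on $\Omega$, and the distribution after one
systematic sweep from any point of $\Omega$ is within $\eps$ of $f$ in total
variation;
\item[(ii)] for every $n\ge1$ in the systematic scan, and every $n\ge m-1$ in the
random scan,
$$
\limsup_{\delta\to0}\ \sup_x\frac{|\Delta^2_{\delta e}p^n(x)|}{\omega(\delta)}
=\infty .
$$
\end{itemize}
\end{theorem}

With $\omega(\delta)=\delta^\gamma/\log(2/\delta)$, these densities lie in no
$\Sigma^{\gamma'}$ with $\gamma'>\gamma$. For $\beta=\infty$ they do not lie in
$\Sigma^2$. They are continuous by Theorem~\ref{th:upper}, so a modification on a
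null set does not help.

\begin{proof}
The target consists of a main part, which carries almost all the mass, and a
sequence of small components that realize the descent described in
Section~\ref{sec:int}.

\smallskip
{\it Step 1: the small components.}
Let $t$ be the first coordinate of $x_1$, and $w$ the first coordinate of $x_2$.
Let $\psi$ be an even $C^\infty$ probability density on $\R$, positive exactly on
$(-1,1)$. Let $\Psi$ be the product of $s$ copies of $\psi$, and $\nu_i$ the
corresponding law of block $i$. Put $\bar x_i=(1/2,\ldots,1/2)\in\R^{d_i}$. On
$\R^{d_i}$ choose a $C^\infty$ function $0\le\chi_i\le1$, supported in the unit
ball, with $\chi_i(0)=1$. Choose disjoint closed intervals $I_k\subset(-1,0)$,
$k\ge1$, with centres $t_k$, accumulating only at $-1$. Choose $C^\infty$
functions $0\le\zeta_k\le1$, supported in $I_k$ and equal to one near $t_k$.

Let $\beta^{(k)}=\beta$ if $\beta<\infty$, and $\beta^{(k)}=k+2$ otherwise. Let
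$\Lambda^{(k)}$ and $\gamma^{(k)}$ be the associated quantities~(\ref{eq:gamma});
the value of $b$ does not depend on $k$. For $0<h<1$ define
$$
H_m=h,\qquad r_i=H_i^{1/\beta^{(k)}},\qquad H_{i-1}=H_ir_i^{d_i}
\qquad(i=m,\ldots,2),
$$
and $\ell=H_1^{1/b}$. Thus $H_1=h^{\Lambda^{(k)}}$ and $h=\ell^{\gamma^{(k)}}$.
Set
\begin{equation}
\label{eq:G}
G_k(x)=\big((t-t_k)^2+\ell^2\big)^{b/2}
+\sum_{i=2}^mH_i\,\chi_i\Big(\frac{x_i-\bar x_i}{r_i}\Big).
\end{equation}
The norm $\|\zeta_k(t)G_k\|_{\beta^{(k)}}$ is bounded uniformly in $h$. For the
sum this follows by scaling. The first term is a polynomial if $b=2$. Otherwise
$b=\beta$, and it is the restriction to a line of the function $|\cdot|^\beta$ on
$\R^2$, which is locally in $\Sigma^\beta$. We can therefore fix $a_k>0$ such
that $a_k\|\zeta_kG_k\|_{\beta^{(k)}}\le2^{-k}$ for every $h$.

Next put $\delta_k=k\ell$, and choose $h=h_k$ so small that
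\begin{itemize}
\item[(a)] $r_i\le1/4$ for all $i\ge2$, $\delta_k\le1/k$, and
$(k^2+1)H_1\le h_k/k$;
\item[(b)] $\zeta_k(t)=1$ and $|\psi(t)/\psi(t_k)-1|\le1/k$ for
$|t-t_k|\le\delta_k$;
\item[(c)] $k\,\omega(\delta_k)\le a_k\psi(t_k)h_k$.
\end{itemize}
This is possible because, for fixed $k$ and $h\to0$, we have $H_1=o(h)$ and
$\omega(k\ell)=o(\ell^{\gamma^{(k)}})=o(h)$. From now on $H_i$ and $r_i$ denote
the values attached to the index $k$ under consideration.

\smallskip
{\it Step 2: the target and the initial density.}
Choose $g\in C^\infty(\R)$, positive on $(-1,1)$, with $g\le a_kH_1$ on $I_k$ for
every $k$. (Sum the functions of a locally finite, compactly supported partition
of unity on $(-1,1)$, with small enough positive coefficients.) Choose
$C^\infty$ functions $\zeta\ge0$ and $\varphi$, supported in $(0,1)$, with
$\zeta\not\equiv0$ and
$$
|\varphi|\le1/2,\qquad \langle\varphi\rangle=0,\qquad
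\langle\varphi^2\rangle>0,
$$
where $\langle\cdot\rangle$ is the mean under the density proportional to
$\zeta g\psi$. For $\eta>0$, define
\begin{gather*}
F(x)=g(t)\big(1+\varphi(t)w\big)+\sum_{k\ge1}a_k\zeta_k(t)G_k(x),\\
f\propto\big(\eta+\zeta(t)\big)\Psi F,\qquad p^0=f\,(1+\eps'w)/Z,
\end{gather*}
where $Z$ is the normalizing constant and $0<\eps'<1$. The series converges in
$\Sigma^\beta$ and is locally finite on $\Omega$. So $f$ and $p^0$ have the
stated smoothness and support, and $|p^0/f-1|\le\eps$ if $\eps'$ is small enough,
whatever $\eta$.

From any point of $\Omega$, the update of block~1 has a law within
$O(\eta+\sup|\varphi|)$, in total variation, of the law $\nu_1^*$ proportional to
$\zeta g\,\nu_1$. When $t>0$, the update of a block $i\ge2$ has a law within
$O(\sup|\varphi|)$ of $\nu_i$. The law after one sweep is thus within
$O(\eta+\sup|\varphi|)$ of $\nu_1^*\otimes\nu_2\otimes\cdots\otimes\nu_m$,
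uniformly in the starting point, and by invariance so is $f$. We fix $\varphi$
small enough for (i) to hold for all small $\eta$.

On $\Omega$ we have $p^n=f(1+\eps'u_n)/Z$, where $u_n=(E_m\cdots E_1)^nw$ or
$u_n=(m^{-1}\sum_iE_i)^nw$. The operators $E_2,\ldots,E_m$ do not depend on
$\eta$, and
$$
E_1v=\frac{\int(\eta+\zeta)Fv\,d\nu_1}{\int(\eta+\zeta)F\,d\nu_1}.
$$
Here $\int\zeta F\,d\nu_1=\int\zeta g\psi\,dt$ is a positive constant, and $F$ is
bounded on $\Omega$. This formula therefore makes sense for complex $\eta$ in a
small disc $|\eta|<\eta_0$, on which $E_1$ has norm at most~3 for the supremum
norm. Consequently $u_n(x)$ is analytic in $\eta$ on this disc, and bounded by
$3^n$. Let $y^k$ be the point with first coordinate $t_k$ and all other
coordinates $1/2$, and put
$$
D_{n,k}(\eta)=\Delta^2_{\delta_ke}u_n(y^k).
$$

\smallskip
{\it Step 3: the case $\eta=0$.}
We claim that, for the values of $n$ in (ii),
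\begin{equation}
\label{eq:claim}
\limsup_{k\to\infty}D_{n,k}(0)<0 .
\end{equation}
We have $E_iw=w$ for $i\ne2$, and $E_2,\ldots,E_m$ act at fixed $t$. On
$\{t>0\}$, $E_2w=\sigma^2\varphi(t)$, where $\sigma^2$ is the variance of $\psi$.
For $\eta=0$, the operator $E_1$ only uses values on $\{t>0\}$, and
$E_1\varphi=\langle\varphi^2\rangle w$. By induction, any sequence of operators
applied to $w$ produces, just after each $E_1$, a positive multiple of $w$. Hence
$u_n$ is a finite linear combination, with positive coefficients, of functions
$$
U=E_{i_l}\cdots E_{i_1}w,\qquad l\ge0,\quad i_1,\ldots,i_l\ge2 .
$$
For the values of $n$ in (ii), one of these functions is $U^*=E_m\cdots E_2w$.

If no index equals~2, then $U=w$, and $U$ contributes nothing to $D_{n,k}(0)$.
Otherwise $U$ is an average of values of $E_2w$ at the same $t$. Let $m_i$ be the
$\nu_i$-integral of the $i$th bump in~(\ref{eq:G}). By (a),
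$$
c_1H_{i-1}\le m_i\le c_2H_{i-1},
$$
with $c_1,c_2>0$ independent of $k$. For $|t-t_k|\le\delta_k$, write
$$
F/a_k=B_i+H_i\chi_i\big((x_i-\bar x_i)/r_i\big),
$$
where $B_i>0$ does not depend on $x_i$. Since $w$ has mean zero under $\nu_2$,
and lies in $[1/4,3/4]$ on the support of the bump of block~2,
\begin{equation}
\label{eq:E2}
\frac14\,\frac{m_2}{B_2+m_2}\le E_2w\le\frac{m_2}{B_2+m_2}.
\end{equation}
In particular $U(y^k)\ge0$. At $t=t_k\pm\delta_k$ we have
$B_2\ge\delta_k^b=k^bH_1$, so that
$$
0\le U(y^k\pm\delta_ke)\le c_2k^{-b}.
$$

To prove~(\ref{eq:claim}), it remains to bound $U^*(y^k)$ away from zero. This
number is the expectation of $E_2w$ after resampling the blocks
$m,m-1,\ldots,3$, in that order, from $y^k$. When block $i$ is resampled, block
$i-1$ still equals $\bar x_{i-1}$, so $B_i\ge H_{i-1}$. The support of the $i$th
bump has $\nu_i$-measure at most $1/2$. The new value of block $i$ thus falls
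outside this support with conditional probability at least
$$
\frac12\,\frac{B_i}{B_i+m_i}\ge\frac1{2(1+c_2)} .
$$
If this happens for all $i\ge3$, then $B_2=g(t_k)/a_k+H_1\le2H_1$ at the final
point. By~(\ref{eq:E2}),
$$
U^*(y^k)\ge\big(2(1+c_2)\big)^{2-m}\frac{c_1}{4(2+c_1)},
$$
and~(\ref{eq:claim}) follows.

\smallskip
{\it Step 4: choice of $\eta$.}
Fix a scan, and $n$ as in (ii). The analytic functions $D_{n,k}$ are bounded by
$4\cdot3^n$ on $|\eta|<\eta_0$. By Montel's theorem, a subsequence converges on
this disc to an analytic function $D_n$. By~(\ref{eq:claim}), $D_n(0)\ne0$, so
$D_n$ has at most countably many zeros. Choose $0<\eta<\eta_0$, small enough for
(i), which is not a zero of any $D_n$ for either scan.

For this $\eta$ we have $|u_n|\le1$. Conditions (a) and (b) and the bound on $g$
give $f(y^k\pm\delta_ke)/f(y^k)\to1$. Hence, along the subsequence attached
to~$n$,
$$
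\Delta^2_{\delta_ke}p^n(y^k)=f(y^k)\big(\eps'D_n(\eta)/Z+o(1)\big).
$$
By (c), $f(y^k)\ge c\,a_k\psi(t_k)h_k\ge c\,k\,\omega(\delta_k)$, with $c>0$
independent of $k$. This proves (ii).
\end{proof}

\begin{corollary}
Fix the block dimensions and $0<\beta<\infty$. Fix $n\ge1$ for the systematic
scan, or $n\ge m-1$ for the random scan. The density $p^n$ is Lipschitz for all
compactly supported $f$ and $p^0$ satisfying {\rm A($\beta$)} if and only if
$$
\prod_{i=2}^m\Big(1+\frac{d_i}\beta\Big)\le\min(\beta,2).
$$
For scalar blocks this means $\beta\ge\beta_s$, with $\beta_s$ given
by~(\ref{eq:betas}). For two blocks with $d_2\ge2$, it means $\beta\ge d_2$.
\end{corollary}

\begin{proof}
The inequality reads $\gamma\ge1$. If it holds, apply Theorem~\ref{th:upper}(i).
If not, apply Theorem~\ref{th:lower} with $\omega(\delta)=\delta$. For $s=2$ it
holds when $\beta>2$, and reduces to $\beta^2\ge\beta+1$ when $\beta\le2$. In the
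other two cases it fails for $\beta<2$. For $\beta\ge2$ it becomes
$(1+1/\beta)^{s-1}\le2$ and $1+d_2/\beta\le2$, respectively.
\end{proof}

\subsection{A smooth target for the Metropolis-Hastings algorithm}

For $\beta\le1$ the order in Proposition~\ref{prop:mh} is clearly optimal, since
one may take $p^0=f$. The following example covers all larger $\beta$.

\begin{proposition}
\label{prop:mhex}
For the RWMH algorithm with a centred gaussian increment density $q$, in any
dimension, there are positive $f$ and $p^0$ with gaussian tails, satisfying
{\rm A($\infty$)}, and a point at which no $p^n$, $n\ge1$, is differentiable.
\end{proposition}

\begin{proof}
Take $f$ positive, $C^\infty$, gaussian outside a compact set, and equal to a
constant $c$ on some ball. Arrange that $f(y_0)=c$ and
$a:=\partial_ef(y_0)/c>0$ at some point $y_0$. The ratios $u_n=p^n/f$ satisfy
$$
u_{n+1}(y)=u_n(y)+\int q(x-y)\min\Big(1,\frac{f(x)}{f(y)}\Big)
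\big(u_n(x)-u_n(y)\big)dx .
$$
Consider this linear recursion for any smooth bounded $u_0$. The minimum is
Lipschitz in $y$ near $y_0$, uniformly in $x$. It is differentiable at $y_0$
unless $f(x)=c$, in which case its derivative along $e$ jumps by $-a$. By
induction and dominated convergence, $u_n$ has one-sided derivatives along $e$ at
$y_0$. Their difference $J_n$, right minus left, satisfies $J_0=0$ and
$$
J_{n+1}=rJ_n+a\int_{\{f=c\}}q(x-y_0)\big(u_n(y_0)-u_n(x)\big)dx,
$$
where $r>0$ is the rejection probability at $y_0$. So $J_n$ is linear in $u_0$,
vanishes on constants, and is bounded by $2na\sup|u_0|$.

Let $0\le v_k\le1$ be smooth, with $v_k(y_0)=1$ and supports shrinking to $y_0$.
The $l$-step kernel has no atom except at its starting point. For $u_0=v_k$ and
$k\to\infty$, it follows that $u_l(y_0)\to r^l$, and $u_l(x)\to0$ for $x\ne y_0$.
Therefore, for $n\ge1$,
$$
J_n(v_k)\longrightarrow nr^{n-1}a\int_{\{f=c\}}q(x-y_0)\,dx>0 .
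$$
Choose $a_k>0$ such that $\sum_ka_k\|v_k\|_\beta<\infty$ for every finite
$\beta$. For each $n\ge1$, the power series $\sum_ka_kJ_n(v_k)\eta^k$ converges
for $|\eta|<1$ and is not identically zero. Choose $\eta\in(0,1)$ outside the
countably many zeros of these series, and take $p^0$ proportional to
$f\,(1+\sum_ka_k\eta^kv_k)$. Then $J_n\ne0$ for all $n\ge1$.
\end{proof}

\section{Conclusion}

For warm starts and compactly supported data of smoothness $\beta<\infty$, the
best H\"older order that can be guaranteed for the successive densities is
$\min(\beta,1)$ for the gaussian RWMH algorithm, and
$\min(\beta,2)/\prod_{i\ge2}(1+d_i/\beta)$ for the Gibbs sampler. The Lipschitz
condition used in~\cite{CV06} thus extends to the coordinatewise Gibbs sampler at
the price of about $s/\log2$ derivatives of the target. Neither fast mixing nor a
longer run reduces this price.

Our examples limit arguments that rest on uniform smoothness of $p^n$. They do
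not show that the entropy estimate is inconsistent. For unbounded supports we
have obtained every order below $\gamma$ when the tails are light enough, but we
have not determined the best order for a prescribed exponent $\tau$
in~(\ref{eq:tail}).

\section{Appendix}

\subsection{Targets with unbounded support}

Primes denote the quantities~(\ref{eq:gamma}) computed from $\beta'$.

\begin{lemma}
\label{lem:tails}
Let $f\in\Sigma^\beta$, let $0<\beta'<\beta<\infty$ with $\beta'$ not an integer,
and let $0<\theta<1/\Lambda'$. If~(\ref{eq:tail}) holds with $\tau$ large enough
in terms of $\beta$, $\beta'$, $\theta$ and the block dimensions, then
{\rm B($\beta',\theta$)} holds.
\end{lemma}

\begin{proof}
Since $\lambda_i<\lambda_i'$, we can combine (\ref{eq:GN}) and (\ref{eq:tail}):
$$
f=f^{\lambda_i/\lambda_i'}f^{1-\lambda_i/\lambda_i'}
\le CM_i^{1/\lambda_i'}(1+|x|)^{-\tau(1-\lambda_i/\lambda_i')}.
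$$
This gives (B1) for large $\tau$. On the unit ball $B$ centred at $x$, the
standard interpolation inequality for H\"older norms gives
$$
\|f\|_{\beta',B}\le C\big(\sup_Bf\big)^{1-\beta'/\beta}
\|f\|_{\beta,B}^{\beta'/\beta}\le C(1+|x|)^{-\tau(1-\beta'/\beta)} .
$$
If $\tau(1-\beta'/\beta)>s$, we may integrate in $x_i$ and obtain
$M_i\in\Sigma^{\beta'}$, hence (B2). Finally, $M_i\le C(1+|x_{-i}|)^{s-\tau}$,
where $x_{-i}$ denotes the blocks other than $i$. The exponents in (B3) are at
least $1-\theta\Lambda'>0$, so (B3) holds once $(1-\theta\Lambda')(\tau-s)>s$.
\end{proof}

\subsection{From separate to joint smoothness}

The following fact goes back to Bernstein (see Krantz~\cite{Kr}). We include a
proof for completeness.

\begin{lemma}
\label{lem:axes}
Let $1<\alpha<2$. Suppose that $g$ is measurable, $|g|\le1$, and
$|\Delta_z^2g|\le|z|^\alpha$ for all $z$ parallel to a coordinate axis. Then
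$\|g\|_\alpha\le C(\alpha,s)$.
\end{lemma}

\begin{proof}
Iterate the identity
$$
g(x+z)-g(x)=\tfrac12\big(g(x+2z)-g(x)\big)-\tfrac12\Delta_z^2g(x+z)
$$
until the increment has length at least one. This shows that $g$ is Lipschitz
along the axes, hence continuous. Let $K$ be a product of even, compactly
supported $C^\infty$ probability densities, and $K_r=r^{-s}K(\cdot/r)$.
Convolving one coordinate at a time gives $|g-K_r*g|\le Cr^\alpha$. Write
$$
g=K_1*K_1*g+\sum_{r=1/2,1/4,\ldots}g_r,\qquad
g_r=(K_r+K_{2r})*(K_r*g-K_{2r}*g).
$$
The derivatives of $g_r$ of order $l\le2$ are bounded by $Cr^{\alpha-l}$. So $g$
has a bounded gradient, and for $|x-y|\le1$,
$$
|\nabla g(x)-\nabla g(y)|
\le C\sum_{r=1,1/2,\ldots}\min\big(r^{\alpha-1},|x-y|r^{\alpha-2}\big)
\le C|x-y|^{\alpha-1}.
$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALZ}
Ascolani, F., Lavenant, H. and Zanella, G. (2024),
Entropy contraction of the Gibbs sampler under log-concavity,
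arXiv:2410.00858.

\bibitem{CV06}
Chauveau, D. and Vandekerkhove, P. (2006),
Selection of a MCMC simulation strategy via an entropy convergence criterion,
arXiv:math/0605263.

\bibitem{CV13}
Chauveau, D. and Vandekerkhove, P. (2013),
Smoothness of Metropolis-Hastings algorithm and application to entropy
estimation, {\it ESAIM Probab. Stat.} {\bf 17}, 419--431.

\bibitem{DKS}
Diaconis, P., Khare, K. and Saloff-Coste, L. (2010),
Stochastic alternating projections,
{\it Illinois J. Math.} {\bf 54}, 963--979.

\bibitem{GS}
Gelfand, A.E. and Smith, A.F.M. (1990),
Sampling-based approaches to calculating marginal densities,
{\it J. Amer. Statist. Assoc.} {\bf 85}, 398--409.

\bibitem{GG}
Geman, S. and Geman, D. (1984),
Stochastic relaxation, Gibbs distributions and the Bayesian restoration of
images, {\it IEEE Trans. Pattern Anal. Mach. Intell.} {\bf 6}, 721--741.

\bibitem{Gl}
Glaeser, G. (1963),
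Racine carr\'ee d'une fonction diff\'erentiable,
{\it Ann. Inst. Fourier} {\bf 13}, 203--210.

\bibitem{GDK}
Goyal, A., Deligiannidis, G. and Kantas, N. (2025),
Mixing time bounds for the Gibbs sampler under isoperimetry,
arXiv:2506.22258.

\bibitem{GV}
Gy\"orfi, L. and Van Der Meulen, E.C. (1989),
An entropy estimate based on a kernel density estimation,
{\it Limit Theorems in Probability and Statistics},
Colloq. Math. Soc. J\'anos Bolyai {\bf 57}, 229--240.

\bibitem{Kr}
Krantz, S.G. (1983),
Lipschitz spaces, smoothness of functions, and approximation theory,
{\it Expo. Math.} {\bf 1}, 193--260.

\bibitem{LNB}
Li, M., Neykov, M. and Balakrishnan, S. (2022),
Minimax optimal conditional density estimation under total variation
smoothness, {\it Electron. J. Statist.} {\bf 16}, 3937--3972.

\bibitem{RS}
Ray, K. and Schmidt-Hieber, J. (2017),
A regularity class for the roots of nonnegative functions,
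{\it Ann. Mat. Pura Appl.} {\bf 196}, 2091--2103.

\end{thebibliography}
\end{document}
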